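\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Wo}{W_{\!o}}
\newcommand{\unom}{u_{\mathrm{nom}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Short Proof of Forward Invariance for Pilot-Anchored\\
Barrier Functions in Linear Shared Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A shared-control safety filter can be misled when its workload limits follow the assisted trajectory. Uzun and Yildiz avoid this, for a stable linear pilot--plant model with bounded scalar assistance, by generating the limits from an unassisted baseline. Their main theorem states that the filtered system has a solution for all future time and never leaves an augmented safe set. This paper gives a short proof with the same filter, constants, and safe set. The workload constraints depend on one quadratic form in three variables, and a single estimate of that form replaces the five auxiliary results used originally. The proof covers every safe initial state and every compact assistance set containing zero, with solutions understood in the sense of Krasovskii. If the assistance set is an interval, the nominal command is continuous in the state, and the pilot has nonzero gain and lead, these solutions satisfy the differential equation itself almost everywhere. An example on the F-16 model shows that the interval condition cannot be dropped from this last statement.
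\end{abstract}

\section{Introduction}
\label{sec:intro}

Studies of human--automation interaction warn that an automatic system may conceal a growing problem from its operator until recovery has become difficult~\cite{norman,woods}. In shared control, the same danger reaches the logic that divides authority. If its limits are computed from the assisted motion, a faulty assistant can move the limits that are meant to restrain it.

Control barrier functions (CBFs) turn such limits into constraints of a quadratic program (QP)~\cite{ames}. Arbitration control barrier functions (ACBFs)~\cite{acbf} add the requirement that switching the assistance off must satisfy each constraint. Uzun and Yildiz~\cite{uy} build three such barriers around a pilot-only baseline, and their main result~\cite[Theorem~2]{uy} asserts global existence and forward invariance for the filtered system. Their proof, the only one we know, rests on a deviation-barrier lemma, a range inclusion, a componentwise expansion of a workload mismatch, a two-part weighted estimate of that expansion, and a theorem on the workload barriers. It then infers existence from boundedness of the filtered input. That inference needs a further argument, because the input is a state feedback and QP feedbacks can be discontinuous~\cite{alyaseen,mestres}.

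This paper derives the theorem from one estimate, Lemma~\ref{lem:margin}. We keep the workload expression as a $3\times3$ quadratic form and normalize the deviation \emph{before} expanding. The mismatch then has two terms, whose coefficient norms are exactly the constants of~\cite{uy}. No componentwise expansion, weighted Cauchy--Schwarz inequality, or bound on the reference is needed. Theorem~\ref{thm:main} follows in two short steps, for Krasovskii solutions and any compact assistance set containing zero. Proposition~\ref{prop:ordinary} then settles a point not treated in~\cite{uy}: for a convex QP, a nominal command continuous in the state, and nonzero pilot gain and lead, all these solutions are ordinary ones.

The design and its constants belong to~\cite{uy}. So do two ingredients of Lemma~\ref{lem:margin}, the kernel observation and the square-root substitution, which is used there for the quadratic term only. Regularizing a discontinuous feedback is classical~\cite{filippov,hajek} and is applied to optimization-based controllers in~\cite{mestres}. Solving a scalar safety QP by saturation is also standard; see, e.g.,~\cite{mousavi}.

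\section{Framework}
\label{sec:framework}

\subsection{Pilot--Plant Dynamics}

We use the linear model of~\cite{uy}, writing $u$ for the assistance $y_a$ and $B$ for $B_{y_a}$. The joint plant and pilot state $x\in\Reals^n$ and the pilot command $y_h\in\Reals$ obey
\begin{equation}\label{eq:x}
  \dot x = Ax + Bu + B_r r, \qquad y_h = Hx + d_h r,
\end{equation}
where $u\in\Reals$ and $r$ is a scalar reference.

\begin{assumption}\label{ass:model}
The matrix $A$ is Hurwitz, $HB=0$, and $r\in C^2$. The admissible assistance set $Y_a\subset\Reals$ is compact and contains $0$. The nominal command $\unom(t,x)$ is Borel measurable.
\end{assumption}

Apart from measurability, which is left implicit there, these conditions are part of the setting of~\cite{uy}. In that paper a plant $(A_p,B_p,C_p)$ of relative degree two is coupled to the pilot $k_p(T_ps+1)/(T_zs+1)$, so that
\begin{equation}\label{eq:kappa}
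  d_h=k_pT_p/T_z,\qquad HB=-d_hC_pB_p=0,\qquad \kappa\triangleq HAB=-d_hC_pA_pB_p .
\end{equation}
In particular, $\kappa\ne0$ whenever the pilot has nonzero gain $k_p$ and lead $T_p$. Define
\begin{equation}\label{eq:y}
  S\triangleq\begin{bmatrix}H\\ HA\\ HA^2\end{bmatrix},\qquad
  y=\begin{bmatrix}y_0\\y_1\\y_2\end{bmatrix}\triangleq Sx+
  \begin{bmatrix}d_hr\\ HB_rr+d_h\dot r\\ HAB_rr+HB_r\dot r+d_h\ddot r\end{bmatrix}.
\end{equation}
Then $y_0=y_h$, $\dot y_0=y_1$, and $\dot y_1=y_2+\kappa u$. For a design rate $\gamma>0$, the workload $w_p\triangleq y_h^2+\dot y_h^2=y_0^2+y_1^2$ therefore satisfies
\begin{equation}\label{eq:N}
  \dot w_p+\gamma w_p=y^\tr Ny+2\kappa y_1u,\qquad
  N\triangleq\begin{bmatrix}\gamma&1&0\\1&\gamma&1\\0&1&0\end{bmatrix}.
\end{equation}

\subsection{Baseline, Barriers, and Safety-Filter Quadratic Program (QP)}

The baseline solves $\dot{\bar x}=A\bar x+B_rr$, and $\bar y$ denotes~\eqref{eq:y} evaluated at $\bar x$. The deviation $e\triangleq x-\bar x$ satisfies
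\begin{equation}\label{eq:e}
  \dot e=Ae+Bu,\qquad y=\bar y+Se .
\end{equation}
It is measured with the positive semidefinite, possibly singular, Gramian
\begin{equation}\label{eq:W}
  \Wo\triangleq\int_0^\infty \exp(A^\tr\tau)S^\tr S\exp(A\tau)\,d\tau,
  \qquad A^\tr\Wo+\Wo A=-S^\tr S .
\end{equation}
Fix $\eta>0$. With $\dagger$ the Moore--Penrose inverse and $\norm{\cdot}$ the Euclidean or induced norm, put
\begin{equation}\label{eq:M}
  T\triangleq S(\Wo^\dagger)^{1/2},\qquad
  \rho_Q\triangleq\norm{T^\tr NT},\qquad
  M\triangleq2\eta\norm{T^\tr N\bar y}+\eta^2\rho_Q .
\end{equation}
The workload envelope evolves by
\begin{equation}\label{eq:env}
  \dot w_L+\gamma w_L=\bar y^\tr N\bar y-M,\qquad
  \dot w_U+\gamma w_U=\bar y^\tr N\bar y+M .
\end{equation}

\begin{remark}
These are exactly the margin and envelope of~\cite{uy}. In the notation of that paper, $[a_0\;a_1\;a_2]=S^\tr N$ and $Q_{\mathrm{sym}}=S^\tr NS$. Hence its $P_g$ is $NTT^\tr N$, its $L$ is $\norm{T^\tr N\bar y}$, and its $\rho_Q$ is ours.
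\end{remark}

The three barriers on the augmented state $z\triangleq(x,\bar x,w_L,w_U)$ are
\begin{equation}\label{eq:b}
  b_1=w_p-w_L,\qquad b_2=w_U-w_p,\qquad b_3=\eta^2-e^\tr\Wo e .
\end{equation}
The safe set is $\mathcal C(t)\triangleq\{z: b_1,b_2,b_3\ge0\}$, and we call $\{b_3\ge0\}$ the \emph{tube}. With $\gamma_1=\gamma_2=\gamma$ and $\gamma_3>0$, the safety filter is
\begin{equation}\label{eq:qp}
  u^\star\in\arg\min_{u\in Y_a}\,|u-\unom|^2
  \quad\text{s.t.}\quad \dot b_i+\gamma_ib_i\ge0,\quad i=1,2,3,
\end{equation}
where $\dot b_i$ is the derivative along the dynamics with input $u$.

\section{Pilot-Anchored Barrier Analysis}
\label{sec:analysis}

\subsection{Reduction to the Deviation Dynamics}

The states $\bar x$, $w_L$, and $w_U$ solve linear equations whose forcing is continuous and involves neither $x$ nor $u$. Once $z(t_0)$ is given, they are known functions on $[t_0,\infty)$, and only~\eqref{eq:e} remains to be solved. By~\eqref{eq:N}--\eqref{eq:b},
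\begin{equation}\label{eq:res}
  \dot b_i+\gamma_ib_i=c_i-g_iu,\qquad i=1,2,3,
\end{equation}
where, in terms of the mismatch $\Delta\triangleq y^\tr Ny-\bar y^\tr N\bar y$,
\begin{equation}\label{eq:cg}
\begin{aligned}
  c_1&=M+\Delta, &\quad c_2&=M-\Delta, &\quad c_3&=\norm{Se}^2+\gamma_3b_3,\\
  g_1&=-2\kappa y_1, & g_2&=2\kappa y_1, & g_3&=2e^\tr\Wo B .
\end{aligned}
\end{equation}
All six coefficients are continuous functions of $(t,e)$.

\subsection{Disengagement Margin}

\begin{lemma}\label{lem:margin}
Under Assumption~\ref{ass:model}, we have $c_1,c_2\ge\rho_Qb_3$ and $c_3\ge\gamma_3b_3$ on the tube. In particular, $u=0$ is feasible for~\eqref{eq:qp} there.
\end{lemma}

\begin{proof}
If $\Wo v=0$, then $\norm{Sv}^2=-2v^\tr A^\tr\Wo v=0$ by~\eqref{eq:W}. Since $I-(\Wo^\dagger)^{1/2}\Wo^{1/2}$ projects onto $\ker\Wo$, this gives $S=T\Wo^{1/2}$. Thus $y=\bar y+T\xi$, where $\xi\triangleq\Wo^{1/2}e$ has $\norm{\xi}^2=\eta^2-b_3\le\eta^2$, and
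\begin{equation*}
  |\Delta|=\bigl|2\xi^\tr T^\tr N\bar y+\xi^\tr T^\tr NT\xi\bigr|
  \le2\eta\norm{T^\tr N\bar y}+\rho_Q(\eta^2-b_3)=M-\rho_Qb_3 .
\end{equation*}
The three inequalities can now be read from~\eqref{eq:cg}.
\end{proof}

\subsection{Existence and Forward Invariance}

By Lemma~\ref{lem:margin} and compactness of $Y_a$, the QP has a minimizer $u^\star(t,e)$ on the tube. It is the nearest feasible point to the left or to the right of $\unom$. These two candidates, taken as $\mp\infty$ when absent, are semicontinuous in the data $(c_i,g_i,\unom)$. Hence $u^\star$ is measurable in $t$ under any measurable rule for ties, and we fix such a rule.

Outside the tube we set $u^\star=0$. No trajectory of the filter that starts in the tube is lost by this convention, since the constraint $\dot b_3\ge-\gamma_3b_3$ keeps it there. As $u^\star$ need not be continuous, we specify what a solution is.

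\begin{definition}[Krasovskii solution, see~\cite{hajek}]\label{def:sol}
Let $K(t,e)$ be the convex hull of all limits of $u^\star(t,e_k)$ with $e_k\to e$, constant sequences included. A \emph{solution} is a locally absolutely continuous function $e$ satisfying~\eqref{eq:e} with $u(t)\in K(t,e(t))$ almost everywhere (a.e.). It is an \emph{ordinary} (Carath\'eodory) solution if $u(t)=u^\star(t,e(t))$ a.e.
\end{definition}

We use the set-valued form of Peano's theorem~\cite{davy}, \cite[\S7]{filippov}. Suppose that the sets $F(t,\zeta)\subset\Reals^n$ are nonempty, compact, convex, and uniformly bounded on bounded time intervals, that each $F(t,\cdot)$ has closed graph, and that each $F(\cdot,\zeta)$ has a measurable selection. Then $\dot\zeta\in F(t,\zeta)$ has a locally absolutely continuous solution on $[t_0,\infty)$ from every initial value.

\begin{theorem}[{cf.~\cite[Theorem~2]{uy}}]\label{thm:main}
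Let Assumption~\ref{ass:model} hold and let $z(t_0)\in\mathcal C(t_0)$. Then the closed loop has a solution on $[t_0,\infty)$ in the sense of Definition~\ref{def:sol}. Along every solution, the QP~\eqref{eq:qp} is feasible at all times and
\begin{equation}\label{eq:decay}
  b_i(t)\ge\exp\bigl(-\gamma_i(t-t_0)\bigr)\,b_i(t_0)\ge0,\qquad i=1,2,3 .
\end{equation}
In particular, $z(t)\in\mathcal C(t)$ for all $t\ge t_0$.
\end{theorem}

\begin{proof}
\textit{Step 1} (Existence).
The set $K(t,e)$ is the interval between the lower and upper semicontinuous envelopes of the bounded function $u^\star(t,\cdot)$. It therefore has closed graph in $e$, and it contains the measurable selection $u^\star(\cdot,e)$. Apply the quoted theorem to $F(t,\zeta)=\exp(-At)B\,K(t,\exp(At)\zeta)$ and put $e=\exp(At)\zeta$.

\textit{Step 2} (Invariance).
The inequality $g_iu\le\max\{c_i,0\}$ holds for $u=u^\star$, both on and off the tube. It survives limits in $e$ and convex combinations in $u$, so it holds for all $u\in K(t,e)$. By~\eqref{eq:res}, every solution satisfies
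\begin{equation}\label{eq:key}
  \dot b_i+\gamma_ib_i\ge\min\{c_i,0\}\quad\text{a.e.}
\end{equation}
By~\eqref{eq:cg}, $c_3\ge\gamma_3b_3$ everywhere, so $\dot b_3\ge0$ at almost every time with $b_3<0$. Thus $b_3$ cannot become negative. Lemma~\ref{lem:margin} now gives feasibility and $c_i\ge0$ at all times. By~\eqref{eq:key}, each $\exp(\gamma_it)b_i(t)$ is nondecreasing, which is~\eqref{eq:decay}.
\end{proof}

\subsection{Ordinary Solutions for a Convex QP}

The proof of Theorem~\ref{thm:main} is complete. We add that for the convex filter intended in~\cite{uy}, the regularization in Definition~\ref{def:sol} has no effect, even for initial states on the boundary of the tube.

\begin{proposition}\label{prop:ordinary}
In Theorem~\ref{thm:main}, suppose also that $Y_a$ is an interval, $\unom$ is continuous in $x$, and $\kappa\ne0$. Then every solution is ordinary.
\end{proposition}

\begin{proof}
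Let $p(t,e)$ be the projection of $\unom$ onto $Y_a$, which is continuous in $e$. On the tube, the feasible inputs form an interval containing $0$. Hence $u^\star$ is the feasible point between $0$ and $p$ that is farthest from $0$.

\textit{Step 1} (Times with $b_3>0$).
The vector $v=AB-(HA^2B/\kappa)B$ has $Hv=\kappa$ and $HAv=0$, so $(Sv)^\tr NSv=\gamma\kappa^2>0$. As $S=T\Wo^{1/2}$, this shows that $\rho_Q>0$. By Lemma~\ref{lem:margin}, all $c_i$ are positive where $b_3>0$, and there
\begin{equation}\label{eq:explicit}
  u^\star=\frac{p}{\max\{1,\;g_1p/c_1,\;g_2p/c_2,\;g_3p/c_3\}} .
\end{equation}
This is continuous in $e$, so $K=\{u^\star\}$.

\textit{Step 2} (Times with $b_3=0$).
Each $u\in K(t,e)$ lies between $0$ and $p$, by continuity of $p$, and satisfies $g_iu\le c_i$, by the proof of Theorem~\ref{thm:main}. Thus $u=\theta u^\star$ with $\theta\in[0,1]$. An absolutely continuous function has zero derivative a.e.\ on its zero set. At almost every time with $b_3=0$ we therefore have
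\begin{equation*}
  0=\dot b_3+\gamma_3b_3=(1-\theta)c_3+\theta(c_3-g_3u^\star)\ge(1-\theta)\norm{Se}^2 ,
\end{equation*}
so $u=u^\star$ unless $t\in Z\triangleq\{t:Se(t)=0\}$.

The same fact gives $0=HA\dot e=HA^2e+\kappa u=\kappa u$ a.e.\ on $Z$, and hence $\dot e=Ae$ a.e.\ on $Z$. Applying it to $SA^ke$ for $k=0,1,\dots$ in turn shows that all these vectors vanish a.e.\ on $Z$. By the integral in~\eqref{eq:W}, $b_3=\eta^2$ a.e.\ on $Z$. The times in $Z$ with $b_3=0$ thus form a null set.
\end{proof}

\begin{remark}
The filter in~\cite{uy} is engaged with $e(t_0)=0$. For this start, under the hypotheses of Proposition~\ref{prop:ordinary}, Lemma~\ref{lem:margin} and~\eqref{eq:explicit} suffice without any set-valued argument. Carath\'eodory's existence theorem gives a maximal ordinary solution in the open set $\{b_3>0\}$, and integrating the QP constraints gives~\eqref{eq:decay}. On a bounded time interval, $e$ is bounded because $u^\star$ is, and $b_3$ stays away from $0$ by~\eqref{eq:decay}. The solution therefore extends to $[t_0,\infty)$.
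\end{remark}

\section{Case Study: F-16 Pitch Tracking}
\label{sec:case}

\subsection{Nominal and Fault Scenarios}

The F-16 model of~\cite[Section~4]{uy} has $C_pB_p=0$ and $C_pA_pB_p=0.899$, and its pilot has $d_h=3\cdot0.2/0.6=1$. Hence $\kappa=-0.899$ by~\eqref{eq:kappa}. We take $A$ to be Hurwitz, as is done there. The nominal command and the four faulty commands of that study are affine in $x$, with coefficients continuous for $t\ge t_0$. For any compact interval $Y_a\ni0$, the feedback~\eqref{eq:explicit} is then continuous, and locally Lipschitz in $e$, on $\{b_3>0\}$. By~\eqref{eq:decay}, a solution from a safe state with $e(t_0)=0$ stays in this set. Each of the five scenarios thus has exactly one solution, which is continuously differentiable and safe for all $t\ge t_0$.

\subsection{On--Off Assistance}

Compactness of $Y_a$ alone does not guarantee an ordinary solution. In the same model, take $Y_a=\{0,1\}$, $r=0$, and the safe state $z(t_0)=0$, so that $\bar y=0$ and $e=x$. Let
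\begin{equation*}
  \unom=\tfrac12-\sigma,\qquad \sigma\triangleq B^\tr x/\norm{B}^2-\tfrac12(t-t_0).
\end{equation*}
At $x=0$ all $g_i$ vanish and all $c_i$ are positive, so both inputs are feasible nearby. There $u^\star=1$ for $\sigma<0$ and $u^\star=0$ for $\sigma>0$. An ordinary solution would have $|\dot\sigma-(u^\star-\tfrac12)|\le\tfrac14$ a.e.\ on a short initial interval. This gives $\sigma\dot\sigma\le0$, hence $\sigma\equiv0$, and it also gives $|\dot\sigma|\ge\tfrac14$ a.e., a contradiction. A generalized notion of solution is therefore necessary for Theorem~\ref{thm:main} to hold for every compact $Y_a\ni0$.

\section{Conclusion}
\label{sec:conclusion}

For the stable linear model of~\cite{uy}, safety of the pilot-anchored filter follows from one estimate of a quadratic form on a Euclidean ball. The deviation constraint keeps the state in the tube, the estimate makes zero assistance feasible there, and integration keeps all three barriers nonnegative. This gives global existence and forward invariance for Krasovskii solutions from every safe initial state. When the QP is convex, the nominal command is continuous in the state, and the pilot has nonzero gain and lead, those solutions are ordinary.

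\begin{thebibliography}{99}

\bibitem{norman}
D.~A. Norman.
The `problem' with automation: inappropriate feedback and interaction, not `over-automation'.
\emph{Philosophical Transactions of the Royal Society of London B}, 327:585--593, 1990.

\bibitem{woods}
D.~D. Woods and N.~B. Sarter.
Learning from automation surprises and ``going sour'' accidents.
In \emph{Cognitive Engineering in the Aviation Domain}. Erlbaum, 2000.

\bibitem{ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada.
Control barrier function based quadratic programs for safety critical systems.
\emph{IEEE Transactions on Automatic Control}, 62(8):3861--3876, 2017.

\bibitem{acbf}
M.~Y. Uzun and Y.~Yildiz.
Arbitration with control barrier functions for safe shared control, 2025.
Reference~10 of~\cite{uy}.

\bibitem{uy}
M.~Y. Uzun and Y.~Yildiz.
Barrier functions against safety drift in shared control.
arXiv:2609.17701, 2026.

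\bibitem{alyaseen}
M.~Alyaseen, N.~Atanasov, and J.~Cort\'es.
Continuity and boundedness of minimum-norm CBF-safe controllers.
arXiv:2306.07398, 2023.

\bibitem{mestres}
P.~Mestres, A.~Allibhoy, and J.~Cort\'es.
Regularity properties of optimization-based controllers.
arXiv:2311.13167, 2023.

\bibitem{filippov}
A.~F. Filippov.
\emph{Differential Equations with Discontinuous Righthand Sides}.
Kluwer, 1988.

\bibitem{hajek}
O.~H\'ajek.
Discontinuous differential equations, I.
\emph{Journal of Differential Equations}, 32:149--170, 1979.

\bibitem{mousavi}
S.~S. Mousavi, M.~H. Cohen, P.~Mestres, and A.~D. Ames.
Feasibility and explicit safety filters for control barrier functions in linear systems.
arXiv:2604.04235, 2026.

\bibitem{davy}
J.~L. Davy.
Properties of the solution set of a generalized differential equation.
\emph{Bulletin of the Australian Mathematical Society}, 6:379--398, 1972.

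\end{thebibliography}

\end{document}
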